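# On the Exact Width of Honest Confidence Bands for a Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** For monotone, convex, log-concave and Lipschitz densities of one variable, we construct a confidence band with the prescribed coverage at every sample size. Suppose the density is positive and smooth on a compact interval and satisfies its restriction strictly. Then no honest band has asymptotically smaller area or smaller maximum deviation there. The least area is what the known constants for multiscale and Grenander bands give for a sample four times as large. The same band is locally asymptotically minimax over shrinking $L_1$ balls about such a density, with explicit constants that depend on the radius. For the area, this is proved for radii that are at least $(\log n/n)^{1/2}$ and polynomially smaller than the width of the band. For the maximum deviation away from the perturbations, it is proved over a wider range.

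## 1. Introduction.

Let $X_1,\dots,X_n$ be independent observations from a density $f$, and let

$$f_n(x)=\frac{\tau}{n}\sum_{j=1}^nK(\tau(x-X_j))\tag{1.1}$$

be the sample density. Woodroofe (1966) considered a Lipschitz kernel, a density that is positive and Lipschitz near $[a,b]$, and a sequence $\tau$ of polynomial growth for which the bias is negligible. He proved that, in probability,

$$\max_{a\le x\le b}\frac{f_n(x)-f(x)}{\sqrt{f(x)}}\sim\|K\|_2\sqrt{\frac{2\tau\log\tau}{n}}.\tag{1.2}$$

The statistical question behind (1.2) is how narrow a confidence band for $f$ can be. A band is *honest* for a class $\mathcal F$ if its probability of covering the whole graph is at least $1-\alpha$ throughout $\mathcal F$.

Bickel and Rosenblatt (1973) refined (1.2) to a limit law and derived bands from it. Korostelev (1993), Donoho (1994), and Korostelev and Nussbaum (1999) found the minimax constant for the uniform error over Hölder classes. Low (1997) showed that honesty over such a class prevents a faster rate at smoother members. Giné and Nickl (2010), Hoffmann and Nickl (2011), and Chernozhukov, Chetverikov and Kato (2014) recover faster rates by removing part of the class. Honest bands under shape restrictions were given by Hengartner and Stark (1995) and by Walther, Ali, Shen and Boyd (2022). For intervals at a single point, see Cai, Low and Xia (2013) and Armstrong and Kolesár (2018).

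The closest earlier work is that of Dümbgen (2003) on monotone and convex signals in white noise. He bounded from below the *maximum* distance between the signal and either boundary of an honest band. He also showed that a multiscale band meets the same constant at each *fixed* point. For a decreasing density, this constant corresponds to the half-width

$$\bigl(2f|f'|\log n/n\bigr)^{1/3}.\tag{1.3}$$

The same expression describes the uniform error of the Grenander estimate (Durot, Kulikov and Lopuhaä, 2012).

We show that (1.3) is not the best half-width. Where a decreasing density is positive and has a continuous negative derivative, the least half-width of an honest band, in the sense of area, is (1.3) with $n$ replaced by $4n$. The same factor 4 appears for convex, log-concave and Lipschitz densities, under the regularity conditions of section 2.

We also determine how this gain disappears when the density may be rough. Let $1/\tau$ be the order of the optimal bandwidth, and allow an $L_1$ perturbation large enough to hold $\tau^\lambda$ bumps as high as the band, where $0\le\lambda<1$. The best band then behaves as if the right side of (1.2) were multiplied by the following factor.

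| Criterion | $\lambda=0$ | $0<\lambda<\frac12$ | $\frac12\le\lambda<1$ |
|---|---|---|---|
| Area | $\frac12$ | bounds only | $\sqrt\lambda$ |
| Maximum deviation, away from the bumps | $1$ | $1+\sqrt\lambda$ | $1+\sqrt\lambda$ |

One band attains all these values without knowledge of $f$ or $\lambda$. The familiar constant (1.3) is the limit of the first row as $\lambda\to1$. We do not determine the area constant for $0<\lambda<\frac12$.

The improvement comes from using both halves of (1.2). The usual bands use only the fact that the deviations do not exceed the right side. But the deviations also reach it, and the same holds on every sufficiently large set of locations, at a level determined by the size of that set.

To see the effect, measure deviations in units of (1.2). Suppose that a candidate density has a bump of size $v$ where the data show none. This is plausible only if the candidate has at least about $\tau^{v^2}$ such bumps. At one of them the error should then be close to $+v$, and the data should show a bump of size $2v$. A sample from a smooth density shows none larger than 1. Hence $v\le\frac12$.

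Our tests count exceedances, as higher criticism does (Donoho and Jin, 2004). The lower bounds use sparse mixtures of the kind studied by Ingster (1997). The reduction to an extremal problem follows Donoho (1994), and the extremal functions for the shape restrictions are those of Dümbgen (2003).

Section 2 describes the models and the criteria. Section 3 contains the large deviation estimates and the confidence set. Section 4 gives three lemmas about densities in the models. The main theorems are in section 5.

## 2. Preliminaries.

Let $\mathcal F$ be one of the following classes of densities on an open interval $\Omega$. With each class we associate an order $k$ and a function $\kappa$.

| | Restriction | $k$ | $\kappa$ |
|---|---|---|---|
| (M) | nonincreasing | 1 | $-f'$ |
| (L) | Lipschitz with constant $B$ | 1 | $(B^2-f'^2)/(2B)$ |
| (C) | convex | 2 | $f''$ |
| (LC) | log-concave | 2 | $-f\,(\log f)''$ |

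We use upper semicontinuous versions. Fix $[a,b]\subset\Omega$ with $a<b$. Call $f\in\mathcal F$ *regular* if, on a neighborhood of $[a,b]$, it is positive and $k$ times continuously differentiable and $\kappa>0$. In case (L) we also require its Lipschitz constant on $\Omega$ to be less than $B$.

From now on $f$ is a fixed regular density. Inside the neighborhood just mentioned, fix a compact interval $J$ with rational endpoints whose interior contains $[a,b]$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\mathbb R)$. Put

$$\tau=\Bigl(\frac{n}{\log n}\Bigr)^{1/(2k+1)},\qquad \nu=\frac{2k}{2k+1},\qquad \sigma^2(x)=\frac{2f(x)}{2k+1},\qquad\sigma^*=\max_J\sigma .$$

For another density $g$ write

$$\psi_g(y)=\tau^k(g-f)(y/\tau).$$

The constants of the earlier literature are

$$w_+=w_-=(2f\kappa)^{1/3}\quad\text{in cases (M) and (L)},$$

$$w_-=(3f/4)^{2/5}\kappa^{1/5},\qquad w_+=2^{-3/5}w_-\quad\text{in case (C)}.$$

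In case (LC) the last two are interchanged.

These constants solve an extremal problem over the set $T(x)$ of local limits of the functions $\psi_g$. For $k=1$, let $T(x)$ consist of the functions whose difference quotients lie in $[-q,p]$. Here $(p,q)=(-f'(x),\infty)$ in case (M), and $(p,q)=(B-f'(x),B+f'(x))$ in case (L). In both cases $1/\kappa=1/p+1/q$. In case (C), let $T(x)$ consist of the $u$ for which $u(y)+\kappa(x)y^2/2$ is convex. In case (LC), impose the same condition on $-u$.

**Lemma 2.1.** *For $\rho>0$,*

$$\sup\{\pm u(0):u\in T(x),\ \|u\|\le\rho\sigma(x)\}=\rho^\nu w_\pm(x).$$

**Proof.** Let $k=1$ and $\pm u(0)=\delta>0$. Then $|u|$ dominates a tent of height $\delta$ whose sides have absolute slopes $p$ and $q$. The squared norm of the tent is $\delta^3/(3\kappa)$, and with the appropriate sign it belongs to $T(x)$.

Next consider case (C). If $u(0)=\delta>0$, a supporting line gives $u(y)\ge\delta+cy-\kappa y^2/2$ for some $c$. The least norm is therefore attained by $(\delta-\kappa y^2/2)_+$, whose squared norm is $\frac{16\sqrt2}{15}\delta^{5/2}\kappa^{-1/2}$.

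If $u(0)=-\delta$, rescale so that $\delta=\kappa=1$, and put

$$H(y)=\tfrac12(1-|y|)(2-|y|)\,1\{|y|\le2\}.$$

Then $-H\in T(x)$, $\|H\|^2=8/15$, and $\int_0^2yH(y)\,dy=0$. The function $v=u+H$ is convex on $[0,2]$ and vanishes at 0. Hence $(v(y)-yv(1))H(y)\le0$ there, and $\int_0^2vH\le0$. The same holds on $[-2,0]$. Thus $\langle u,H\rangle\le-\|H\|^2$, so $\|u\|\ge\|H\|$. In the original scale the least squared norm is $\frac8{15}\delta^{5/2}\kappa^{-1/2}$.

Equating these squared norms to $\rho^2\sigma^2(x)$ gives the assertion. Case (LC) follows by changing signs. ∎

For $0\le\lambda<1$ consider the balls

$$\mathcal N_n(\lambda)=\Bigl\{g\in\mathcal F:\int|g-f|\le\tau^{\lambda-k-1}\Bigr\}.\tag{2.1}$$

Equivalently, $\int|\psi_g|\le\tau^\lambda$. At $\lambda=\frac12$ the radius is $(\log n/n)^{1/2}$. The excluded value $\lambda=1$ would give $\tau^{-k}$, the order of the width of the band.

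Call $x\in[a,b]$ *quiet* for $g$ if $|g-f|\le\tau^{-k}/\log n$ at all points within distance $\tau^{-1}\log n$ of $x$. When $g=f$, every point is quiet. The normalized area and maximum deviation of a band $[L_n,U_n]$ are

$$A_n=\frac{\tau^k\int_a^b(U_n-L_n)_+}{\int_a^b(w_++w_-)},\qquad
D_n=\tau^k\sup_{x\text{ quiet}}\max\Bigl\{\frac{U_n-g}{w_+},\frac{g-L_n}{w_-}\Bigr\}(x).\tag{2.2}$$

Bands are taken to be universally measurable in $x$ and the sample jointly. Inner or outer probability is understood where needed.

## 3. Large Deviations.

Let $\mathcal S$ be the countable set of nonzero rational linear combinations of indicators of bounded intervals $(c,c']$ with rational endpoints. Let $\mathcal S_0$ consist of those $\chi\in\mathcal S$ for which $\int y^j\chi(y)\,dy=0$, $j=0,\dots,k$.

The set $\mathcal S_0$ is dense in $L_2(\mathbb R)$. Indeed, its closure is a linear space, and a function orthogonal to it is almost everywhere a polynomial. Such a function belongs to $L_2$ only if it vanishes.

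For $\chi\in\mathcal S$, an integer $i$ and a distribution $P$, write $\chi_i=\chi(\cdot-i)$ and

$$\mu_i(P)=\tau^{k+1}\int\chi_i(\tau x)\,dP(x),\qquad S_i=\frac{\tau^{k+1}}n\sum_{j=1}^n\chi_i(\tau X_j).$$

Thus $\tau^{-k}S_i$ is an estimate of the form (1.1) with a signed kernel. The dependence on $\chi$ is suppressed, and densities are identified with their distributions. For $g\in\mathcal N_n(\lambda)$,

$$\mu_i(g)-\mu_i(f)=\langle\psi_g,\chi_i\rangle,\qquad\sum_i|\langle\psi_g,\chi_i\rangle|=O(\tau^\lambda).\tag{3.1}$$

Taylor's theorem gives

$$\max_{i\in\tau J}|\mu_i(f)|\to0\qquad(\chi\in\mathcal S_0).\tag{3.2}$$

Let $\mathcal P_n$ be the set of all distributions whose distribution functions are uniformly within $1/(\tau\log n)$ of that of $f$. For large $n$ it contains $\mathcal N_n(\lambda)$. Put $s_i=\sigma(i/\tau)\|\chi\|$. The next lemma gives the two halves of (1.2) for an arbitrary set of locations.

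**Lemma 3.1.** *Fix $\chi\in\mathcal S$ and $t,\eta,s>0$. The following hold uniformly in $P\in\mathcal P_n$.*

*(i) Uniformly in $i\in\tau J$,*

$$P^n(|S_i-\mu_i(P)|\ge t)\le\tau^{-t^2/s_i^2+o(1)}.$$

*(ii) Uniformly over sets $V$ of integers in $\tau J$ with $s_i\ge s$ on $V$ and $|V|\ge\tau^{t^2/s^2+\eta}$,*

$$P^n\Bigl(\#\{i\in V:S_i-\mu_i(P)\ge t\}<|V|\,\tau^{-t^2/s^2-\eta}\Bigr)\to0.$$

**Proof.** Since $\chi$ is a step function,

$$\tau\int\chi_i^2(\tau x)\,dP(x)=f(i/\tau)\|\chi\|^2+o(1).$$

The second moments of the summands of $S_i$ therefore add up to $(s_i^2+o(1))/(2\log\tau)$. Each summand is $O(\tau^{-k}/\log n)$. Bernstein's inequality gives (i).

For (ii), first let the number of observations be Poisson with mean $n$, keeping the normalization of $S_i$. For each real $\theta$,

$$\log E\exp\{\theta(S_i-\mu_i(P))\log\tau\}=(\theta^2s_i^2/4+o(1))\log\tau .$$

The Gärtner–Ellis theorem, applied along arbitrary sequences of $i$ and $P$, shows that $S_i-\mu_i(P)\ge t$ with probability $\tau^{-t^2/s_i^2+o(1)}$.

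Retain a fixed fraction of $V$ on which the $\chi_i$ have disjoint supports. The corresponding events are independent. For large $n$ their expected number is at least $|V|\tau^{-t^2/s^2-\eta/2}$, which is at least $\tau^{\eta/2}$. By Chernoff's inequality, the probability in (ii) is at most $\exp(-\tau^{\eta/2}/8)$. Conditioning on a sample size of $n$ multiplies this bound by at most $e\sqrt n$. ∎

We now define the confidence set. Let $e=(\chi,I,c,t)$ range over the countably many quadruples in which $\chi\in\mathcal S$, $I$ is a compact interval with rational endpoints, $c$ is rational or $-\infty$, and $t>0$ is rational. Fix numbers $\alpha_e>0$ with sum $\alpha/4$. For a candidate distribution $P$ put

$$N_e^\pm=\#\{i\in\tau I:\ \mu_i(P)\ge c,\ \ \pm(S_i-\mu_i(P))\ge t\}.$$

Let $\mathcal C_n$ be the set of $P$ that meet three requirements.

1. The distribution function of $P$ is uniformly within $\{\log(4/\alpha)/(2n)\}^{1/2}$ of the sample distribution function.
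2. For every $e$, the $P^n$-probability that $N_e^-$ is at least its observed value exceeds $\alpha_e$.
3. For every $e$, the $P^n$-probability that $N_e^+$ is at most its observed value exceeds $\alpha_e$.

The third requirement rejects a candidate when the data show too few large deviations from it.

Under the true distribution, the first requirement fails with probability at most $\alpha/2$ (Massart, 1990). Each remaining test fails with probability at most its $\alpha_e$. Hence

$$P^n(P\in\mathcal C_n)\ge1-\alpha\quad\text{for every }P\text{ and every }n\ge2.\tag{3.3}$$

Below, "with high probability" means with $P_g$-probability tending to one uniformly in $g\in\mathcal N_n(\lambda)$. Since $n^{-1/2}=o(1/(\tau\log n))$, we have $\mathcal C_n\subset\mathcal P_n$ with high probability.

For each fixed $\chi\in\mathcal S$ we also have, with high probability,

$$\max_{i\in\tau J}|S_i-\mu_i(P)|\le2\sigma^*\|\chi\|\quad\text{for all }P\in\mathcal C_n\cup\{g\}.\tag{3.4}$$

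For $g$ this follows from Lemma 3.1(i). For $P\in\mathcal C_n$, apply the second requirement to $\pm\chi$, with $I=J$, $c=-\infty$ and $\sigma^*\|\chi\|<t<2\sigma^*\|\chi\|$. Lemma 3.1(i) gives $P^n(N_e^-\ge1)\to0$ uniformly, so the observed count must be zero.

The bound (3.4) is of the usual kind. The next theorem supplies the improvement. Put

$$\bar\rho(\lambda)=\frac1{2\sqrt{1-\lambda}}\quad(0\le\lambda\le\tfrac12),\qquad\bar\rho(\lambda)=\sqrt\lambda\quad(\tfrac12\le\lambda<1).$$

**Theorem 3.1.** *Let $x_0\in[a,b]$, $\chi\in\mathcal S_0$ and $s=\sigma(x_0)\|\chi\|$. Suppose either that $z=0$ and $v>\bar\rho(\lambda)$, or that $z=1$ and $v>1+\sqrt\lambda$. Then there are $\eta>0$ and a neighborhood $I$ of $x_0$ such that, with high probability,*

$$S_i\le(z+\eta)s\quad\Longrightarrow\quad\mu_i(P)<vs$$

*for all $i\in\tau I$ and all $P\in\mathcal C_n$.*

**Proof.** We first find $t\in(0,v-z)$ for which

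$$(v-z)^2-t^2>\max\{\lambda,\ 1-(v+t)^2\}.\tag{3.5}$$

If $z=1$, any small $t$ will do. If $z=0$, take $t$ just below $\sqrt{v^2-\lambda}$. It then suffices that

$$2v\bigl(v+\sqrt{v^2-\lambda}\bigr)>1 .$$

The left side increases with $v$. At $v=\bar\rho(\lambda)$ it equals 1 if $\lambda\le\frac12$, and $2\lambda$ otherwise. This proves (3.5).

Decreasing $v$ slightly and adjusting $t$, we may suppose that $vs$ and $ts$ are rational. Take a small $\eta$ for which $(v-z-\eta)s$ is rational. Take a rational interval $I\subset J$ about $x_0$ on which $|\sigma/\sigma(x_0)-1|\le\eta$. The constants in the terms $O(\eta)$ below depend only on $v$ and $t$.

Let $N$ be the number of $j\in\tau I$ with $S_j\ge(v+t)s$. By (3.1) and (3.2), all but $O(\tau^\lambda)$ indices in $\tau I$ satisfy $\mu_j(g)\le\eta s$. Lemma 3.1(i) and Markov's inequality give, with high probability,

$$N\le\tau^{\max\{\lambda,\,1-(v+t)^2\}+O(\eta)}.\tag{3.6}$$

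Suppose that (3.6) holds and that $\mathcal C_n\subset\mathcal P_n$, but that the implication fails for some $i$ and $P$. Let

$$V=\{j\in\tau I:\mu_j(P)\ge vs\}.$$

This set is determined by $P$ alone. For $e=(\chi,I,vs,(v-z-\eta)s)$, the observed value of $N_e^-$ is at least one. The second requirement and Lemma 3.1(i) yield

$$\alpha_e<P^n(N_e^-\ge1)\le|V|\,\tau^{-(v-z)^2+O(\eta)}.$$

Thus $|V|\ge\tau^{(v-z)^2-O(\eta)}$.

Since $t<v-z$, Lemma 3.1(ii) applies to $V$ with threshold $ts$ when $\eta$ is small. The third requirement, for $e'=(\chi,I,vs,ts)$, then forces the observed count to satisfy

$$N_{e'}^+\ge\tau^{(v-z)^2-t^2-O(\eta)}.$$

Every index counted by $N_{e'}^+$ is counted by $N$. For small $\eta$ and large $n$, this contradicts (3.5) and (3.6). ∎

## 4. Some Lemmas.

The first two lemmas convert bounds on averages into bounds on values. Throughout, $i/\tau$ lies in a fixed neighborhood of $[a,b]$ whose closure is interior to $J$.

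**Lemma 4.1.** *There is a constant $C$ such that, for large $n$ and all $h\in\mathcal F\cap\mathcal P_n$,*

$$\sup_{[i,i+1]}|\psi_h|\le C\Bigl(1+\max_{|j-i|\le3}\Bigl|\int_j^{j+1}\psi_h\Bigr|\Bigr).$$

**Proof.** If $k=1$, then $\psi_h(y)-C_1y$ is nonincreasing on $\tau J$ for some constant $C_1$. Compare its values on $[i,i+1]$ with its averages over the two adjacent cells.

In case (C), $\psi_h(y)+C_1(y-i)^2$ is convex. Choose $y_j\in[j,j+1]$ at which $\psi_h$ equals its average over that cell. On $[i,i+1]$ the convex function lies below its chord through $y_{i-1}$ and $y_{i+1}$. It lies above the extension of its chord through $y_{i+1}$ and $y_{i+3}$. This gives the bound.

In case (LC), membership in $\mathcal P_n$ shows that the cell averages of $\psi_h$ are $O(\tau^2/\log n)$. In particular every cell has positive mass, so $h$ is positive and continuous on the range considered. Put

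$$\tilde\psi(y)=\tau^2\log(h/f)(y/\tau).$$

Then $|\tilde\psi(y_j)|\le C_2|\psi_h(y_j)|$, and $-\tilde\psi(y)+C_1(y-i)^2$ is convex. The preceding argument gives the stated bound for $\tilde\psi$. This bound is $o(\tau^2)$, so

$$\psi_h(y)=(1+o(1))f(y/\tau)\tilde\psi(y).\tag{4.1}$$

The bound for $\psi_h$ follows. ∎

**Lemma 4.2.** *Given $x_0\in[a,b]$ and $\rho,\epsilon>0$, there are a neighborhood $I$ of $x_0$ and a finite set $\mathcal X=-\mathcal X\subset\mathcal S$ with the following property. Suppose that $n$ is large, $i\in\tau I$, $h\in\mathcal F\cap\mathcal P_n$, and*

$$\langle\psi_h,\chi_i\rangle\le5\sigma^*\|\chi\|\quad(\chi\in\mathcal X),\qquad
\langle\psi_h,\chi_i\rangle\le\rho\sigma(x_0)\|\chi\|\quad(\chi\in\mathcal X\cap\mathcal S_0).\tag{4.2}$$

*Then $\pm\psi_h\le\rho^\nu w_\pm(x_0)+\epsilon$ on $[i,i+1]$.*

**Proof.** Otherwise there are counterexamples $(n_m,i_m,h_m)$ with $n_m\to\infty$, with neighborhoods shrinking to $x_0$, and with finite sets increasing to $\mathcal S$. Put $u_m=\psi_{h_m}(i_m+\cdot)$. Let $y_m\in[0,1]$ be a point at which the conclusion fails. Passing to a subsequence, we may suppose that the sign is fixed and that $y_m\to y_0$.

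By Lemma 4.1 the $u_m$ are eventually uniformly bounded on each compact set. If $k=2$, a subsequence converges locally uniformly to some $u\in T(x_0)$. This follows from the compactness of bounded families of convex functions, together with (4.1) in case (LC).

If $k=1$, Helly's theorem gives a pointwise limit $u\in T(x_0)$. In case (M), any limit of $u_m(y_m)$ lies between the one-sided limits of $u$ at $y_0$, and we take it as the value $u(y_0)$. In every case,

$$\pm u(y_0)\ge\rho^\nu w_\pm(x_0)+\epsilon.$$

The inequalities (4.2) pass to the limit. The first shows that $u\in L_2$. The second gives $\|u\|\le\rho\sigma(x_0)$, because $\mathcal S_0$ is dense. Since $T(x_0)$ is translation invariant, this contradicts Lemma 2.1. ∎

The lower bounds require perturbations of $f$ that stay in $\mathcal F$. Fix $\rho,\epsilon>0$. Take the extremal functions of Lemma 2.1, with $p$, $q$ and $\kappa$ multiplied by a constant slightly less than one. In case (M), also replace $q=\infty$ by a large finite number. We obtain continuous, uniformly bounded functions $u_{x,\pm}$, $x\in[a,b]$, supported in a common interval $[-R_0,R_0]$, such that

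$$\|u_{x,\pm}\|=\rho\sigma(x),\qquad\pm u_{x,\pm}(0)\ge(\rho^\nu-\epsilon)w_\pm(x).\tag{4.3}$$

To *insert the bump* $(x,\pm)$ is to add $\tau^{-k}u_{x,\pm}(\tau(\cdot-x))$ to $f$. In case (LC) we instead multiply $f$ by $\exp\{\tau^{-2}u_{x,\pm}(\tau(\cdot-x))/f(x)\}$.

Let $\tilde g$ be the result of inserting $N$ bumps with disjoint supports, and let $g=\tilde g/\int\tilde g$. Put $n'=n(1+1/\log n)$, and let $P_0$ be the law of the Poisson process with intensity $n'f$. Write $\Lambda(x,\pm)$ for the likelihood ratio, relative to $P_0$, of the process with intensity $n'\tilde g$ when the single bump $(x,\pm)$ is inserted.

**Lemma 4.3.** *For large $n$, every such $g$ belongs to $\mathcal F$, and*

$$\int|g-f|=O(N\tau^{-k-1}),\qquad g=\tilde g\,(1+O(N\tau^{-k-1})).\tag{4.4}$$

*For fixed real $\theta$ and fixed $z>0$, the following hold uniformly in $(x,\pm)$:*

$$E_0\Lambda^\theta=\tau^{\theta(\theta-1)\rho^2+o(1)},\tag{4.5}$$

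$$\frac{\log\Lambda}{\log\tau}\to-\rho^2\ \text{ in }P_0\text{-probability},\qquad P_0\bigl(\Lambda\ge\tau^{2\rho z-\rho^2}\bigr)=\tau^{-z^2+o(1)}.\tag{4.6}$$

**Proof.** The slack in the slopes or curvatures of the bumps, together with the uniform continuity of $f,\dots,f^{(k)}$ on $J$, shows that $\tilde g$ satisfies the restriction for large $n$. Normalization preserves (M), (C) and (LC). It also preserves (L), because the Lipschitz constant of $\tilde g$ stays below $B$ by a fixed amount. Each bump has $L_1$ norm $O(\tau^{-k-1})$, which gives (4.4).

For a single bump, let $\delta=\tilde g/f-1$. Then $\delta=O(\tau^{-k})$ and

$$n'\int\delta^2f=(1+o(1))\frac{\|u_{x,\pm}\|^2\log n}{f(x)}=(2\rho^2+o(1))\log\tau .$$

Now (4.5) follows from the identity

$$\log E_0\Lambda^\theta=n'\int\{(1+\delta)^\theta-1-\theta\delta\}f .$$

The Gärtner–Ellis theorem gives (4.6). ∎

## 5. The Shortest Bands.

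Our band is the envelope of the confidence set within the model:

$$L_n(x)=\inf\{h(x):h\in\mathcal C_n\cap\mathcal F\},\qquad U_n(x)=\sup\{h(x):h\in\mathcal C_n\cap\mathcal F\}.\tag{5.1}$$

It depends on neither $f$, $\lambda$ nor $[a,b]$.

**Theorem 5.1.** *Let $\mathcal F$ be one of the classes (M), (L), (C), (LC), and let $0<\alpha<1$. For every $n\ge2$ and $g\in\mathcal F$, the band (5.1) covers $g$ on all of $\Omega$ with probability at least $1-\alpha$. If $f$ is regular, $0\le\lambda<1$ and $\epsilon>0$, then*

$$\sup_{g\in\mathcal N_n(\lambda)}P_g\Bigl(A_n>\bar\rho(\lambda)^\nu+\epsilon\ \text{ or }\ D_n>(1+\sqrt\lambda)^\nu+\epsilon\Bigr)\to0.$$

**Proof.** Coverage follows from (3.3).

To treat the area, take $z=0$ and $\rho>v>\bar\rho(\lambda)$. To treat the maximum deviation, take $z=1$ and $\rho>v>1+\sqrt\lambda$.

For $x_0\in[a,b]$, obtain $I$ and $\mathcal X$ from Lemma 4.2. Apply Theorem 3.1 to each member of $\mathcal X\cap\mathcal S_0$, and let $\eta$ be the least of the resulting constants. Shrink $I$ so that all these conclusions hold on it, so that $w_\pm$ vary by at most $\epsilon$ on it, and so that $\sigma\le(1+\eta/3)\sigma(x_0)$ there. Finitely many such neighborhoods cover $[a,b]$, so it suffices to work in one of them.

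Call $i\in\tau I$ *good* if

$$|\langle\psi_g,\chi_i\rangle|\le\sigma^*\|\chi\|\quad(\chi\in\mathcal X),\qquad S_i\le(z+\eta)\sigma(x_0)\|\chi\|\quad(\chi\in\mathcal X\cap\mathcal S_0).$$

With high probability, (4.2) holds at every good index for every $h\in\mathcal C_n\cap\mathcal F$. Its first inequality follows from (3.4) and the decomposition

$$\langle\psi_h,\chi_i\rangle=(\mu_i(h)-S_i)+(S_i-\mu_i(g))+\langle\psi_g,\chi_i\rangle .$$

Its second follows from Theorem 3.1 and (3.2). Hence Lemma 4.2 gives

$$\tau^k(U_n-f)(x)\le\rho^\nu w_+(x_0)+\epsilon,\qquad\tau^k(f-L_n)(x)\le\rho^\nu w_-(x_0)+\epsilon\tag{5.2}$$

whenever $\lfloor\tau x\rfloor$ is good.

Let $z=1$. If $x$ is quiet and $i=\lfloor\tau x\rfloor$, then $\langle\psi_g,\chi_i\rangle=O(1/\log n)$. By Lemma 3.1(i), with high probability

$$S_i-\mu_i(g)\le(1+2\eta/3)\sigma(x_0)\|\chi\|$$

throughout $\tau I$. In view of (3.2), every quiet point then has a good index. Since $\tau^k(g-f)=o(1)$ at quiet points, (5.2) gives $D_n\le\rho^\nu+O(\epsilon)$ with high probability.

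Let $z=0$. By (3.1), (3.2) and Lemma 3.1(i), the expected number of indices that are not good is $o(\tau)$. Apply (3.4) to the indicator of $(0,1]$ and use Lemma 4.1. With high probability, at every index,

$$\sup_{\tau x\in[i,i+1]}\tau^k(U_n-L_n)_+(x)\le C\Bigl(1+\int_{i-3}^{i+4}|\psi_g|\Bigr).$$

The indices that are not good therefore contribute $o_p(1)+O(\tau^{\lambda-1})$ to $A_n$. By (5.2), $A_n\le\rho^\nu+O(\epsilon)$ with high probability.

In both cases $\epsilon$ is arbitrary and $\rho$ may be taken arbitrarily close to its lower limit. ∎

**Theorem 5.2.** *Let $\mathcal F$ and $\alpha$ be as in Theorem 5.1, and let $f$ be regular. Let $[L_n,U_n]$ be any bands, possibly depending on $f$ and $\lambda$, such that*

$$\liminf_n\inf_{g\in\mathcal F}P_g(L_n\le g\le U_n\text{ on }[a,b])\ge1-\alpha.\tag{5.3}$$

*Then, for $0\le\lambda<1$ and $\epsilon>0$,*

$$\liminf_n\sup_{g\in\mathcal N_n(\lambda)}P_g\Bigl(A_n\ge\max\{\tfrac12,\sqrt\lambda\}^\nu-\epsilon\Bigr)\ge1-\alpha,\tag{5.4}$$

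$$\liminf_n\sup_{g\in\mathcal N_n(\lambda)}P_g\Bigl(D_n\ge(1+\sqrt\lambda)^\nu-\epsilon\Bigr)\ge1-\alpha.\tag{5.5}$$

*For $\lambda=0$, both statements hold with $g=f$ in place of the supremum.*

**Proof.** We use the bumps (4.3), with $\rho$ to be chosen and $\epsilon$ small. Divide $[a,b]$ into $m=\lfloor\tau(b-a)/R\rfloor$ equal slots. The *core* of a slot consists of its points at distance more than $R_0/\tau$ from its ends. Fix $R$ so large that the cores omit a set of measure at most $\epsilon$.

We shall insert at most one bump in each core, at random. We then observe a Poisson process with intensity $n'\tilde g$. With probability tending to one it has at least $n$ points. We compute the band from $n$ of them, selected and ordered at random, and these form a sample from $g$.

Let $Q$ be the joint law of the bumps and the observations. By (5.3) and Lemma 4.3,

$$Q(\text{the band misses }g)\le\alpha+o(1).\tag{5.6}$$

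Say that the band *excludes* $(x,+)$ if

$$\tau^k(U_n-f)(x)<(\rho^\nu-2\epsilon)w_+(x).$$

Define exclusion of $(x,-)$ in the same way, using $f-L_n$ and $w_-$. Each prior below inserts $o_p(\tau)$ bumps. By (4.3) and (4.4), outside an event of vanishing probability, a band that excludes an inserted bump misses $g$.

*Proof of (5.4).* Choose $\rho$ and $r$ with

$$\rho^2<r<\max\{\tfrac14,\lambda\}.$$

Independently in each slot, insert a bump with probability $\pi_n=\tau^{r-1}$, choosing its sign and its position in the core uniformly. Let $\bar\Lambda_j$ be the average of $\Lambda(x,\pm)$ over these choices in slot $j$.

Given the observations, the slots remain independent. Relative to the uniform distribution on signs and positions in core $j$, the posterior density of a bump at $(x,\pm)$ is

$$\frac{\pi_n\Lambda(x,\pm)}{1-\pi_n+\pi_n\bar\Lambda_j}.\tag{5.7}$$

A given slot is empty with probability $1-\pi_n$, and $E_0\bar\Lambda_j=1$. By (4.6), Markov's inequality and Fubini's theorem, (5.7) is at least $\frac12\pi_n\tau^{-(\rho^2+r)/2}$ except on a set of pairs $(x,\pm)$ whose total Lebesgue measure tends to zero in $Q$-probability.

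Let $E$ be the event that the excluded pairs with $x$ in a core have total measure at least $\epsilon$. On $E$, apart from an event of vanishing probability, the posterior probabilities that the slots contain an excluded bump add up to at least

$$c\,m\,\pi_n\,\tau^{-(\rho^2+r)/2}\ge c'\tau^{(r-\rho^2)/2}\to\infty .$$

By independence, the posterior probability that some inserted bump is excluded then tends to one. Thus (5.6) gives $Q(E)\le\alpha+o(1)$. Outside $E$ we have $A_n\ge\rho^\nu-O(\epsilon)$.

If $\lambda>\frac14$, then $r<\lambda$. There are $O_p(\tau^r)$ bumps, so (4.4) gives $Q(g\in\mathcal N_n(\lambda))\to1$. Hence some $g\in\mathcal N_n(\lambda)$ has $P_g(E)\le\alpha+o(1)$.

If $\lambda\le\frac14$, then $\rho^2<r<\frac14$. By (4.5) and Jensen's inequality, the density of the observations under $Q$, relative to $P_0$, has second moment

$$\prod_j\bigl(1+\pi_n^2\operatorname{Var}_0\bar\Lambda_j\bigr)\le\exp\bigl\{\tau^{2r+2\rho^2-1+o(1)}\bigr\}\to1.$$

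The two laws of the observations therefore merge in total variation, and $P_f(E)\le\alpha+o(1)$.

Letting $\rho$ increase to $\max\{\frac12,\sqrt\lambda\}$ and $\epsilon$ decrease to zero proves (5.4).

*Proof of (5.5) for $\lambda>0$.* Choose $\rho$ and $r$ with

$$1<\rho<1+\sqrt\lambda,\qquad(\rho-1)^2<r<\lambda.$$

Then choose $z<1$ so close to one that $\gamma=r-1+2\rho z-\rho^2$ is positive. At the center $x_j$ of each slot, independently insert a positive bump with probability $\pi_n=\tau^{r-1}$. As before, $Q(g\in\mathcal N_n(\lambda))\to1$.

Call slot $j$ *marked* if $\pi_n\Lambda(x_j,+)\ge\tau^\gamma$. The posterior probability that a marked slot contains a bump is at least $1-\tau^{-\gamma}$. Let $E$ be the event that the band excludes $(x_j,+)$ in some marked slot. Then (5.6) gives $Q(E)\le\alpha+o(1)$.

On the other hand, (4.4) shows that all but $O_p(\tau^r\log n)$ slots are empty and have quiet centers. Given the bumps, these slots are marked independently. By (4.6), each is marked with probability $\tau^{-z^2+o(1)}$. Since $z<1$, at least one of them is marked with probability tending to one. Outside $E$, its center gives

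$$D_n\ge\rho^\nu-2\epsilon-o(1).$$

Averaging over the prior, and letting $\rho$ increase to $1+\sqrt\lambda$, proves (5.5).

*Proof of (5.5) for $\lambda=0$.* This is the single-bump argument of Dümbgen and Spokoiny (2001) and Dümbgen (2003). Take $\rho<1$, and insert one positive bump at a uniformly chosen center $x_j$. Choose $1<\theta\le2$ with $\theta\rho^2<1$.

For independent centered variables, $E|\sum Y_j|^\theta\le2\sum E|Y_j|^\theta$ (von Bahr and Esseen, 1965). With (4.5) this gives

$$E_0\Bigl|\frac1m\sum_j\Lambda(x_j,+)-1\Bigr|^\theta\le\tau^{(\theta-1)(\theta\rho^2-1)+o(1)}\to0.$$

Thus the law of the observations under $Q$ again merges with $P_0$. If $D_n$, computed with $g=f$, is less than $\rho^\nu-2\epsilon$, then every $(x_j,+)$ is excluded. By (5.6), this has $P_f$-probability at most $\alpha+o(1)$. Let $\rho$ increase to one. ∎

The two theorems agree for $D_n$ throughout $0\le\lambda<1$. They agree for $A_n$ when $\lambda=0$ and when $\frac12\le\lambda<1$. We record the area at a fixed density in two cases.

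**Corollary 5.1.** *In the sense of Theorems 5.1 and 5.2, the least area on $[a,b]$ of an honest band at a regular density $f$ is asymptotic to*

$$\Bigl(\frac{4\log n}{n}\Bigr)^{1/3}\int_a^b|ff'|^{1/3}\,dx$$

*for the class of nonincreasing densities, and to*

$$\bigl(1+2^{-3/5}\bigr)\Bigl(\frac{3\log n}{16\,n}\Bigr)^{2/5}\int_a^bf^{3/5}\,|(\log f)''|^{1/5}\,dx$$

*for the class of log-concave densities.*

These are first-order limits, and no efficient algorithm for computing (5.1) is claimed. For $0<\lambda<\frac12$, the theorems place the factor for the area between $\max\{\frac12,\sqrt\lambda\}$ and $1/(2\sqrt{1-\lambda})$. Its exact value in that range remains open.

## References

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* **86**, 655–683.

Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.* **1**, 1071–1095.

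Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* **41**, 722–750.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Anti-concentration and honest, adaptive confidence bands. *Ann. Statist.* **42**, 1787–1818.

Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* **99**, 145–170.

Donoho, D. L. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* **32**, 962–994.

Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli* **9**, 423–449.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29**, 124–152.

Durot, C., Kulikov, V. N. and Lopuhaä, H. P. (2012). The limit distribution of the $L_\infty$-error of Grenander-type estimators. *Ann. Statist.* **40**, 1578–1608.

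Giné, E. and Nickl, R. (2010). Confidence bands in density estimation. *Ann. Statist.* **38**, 1122–1170.

Hengartner, N. W. and Stark, P. B. (1995). Finite-sample confidence envelopes for shape-restricted densities. *Ann. Statist.* **23**, 525–550.

Hoffmann, M. and Nickl, R. (2011). On adaptive inference and confidence bands. *Ann. Statist.* **39**, 2383–2409.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* **6**, 47–69.

Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to an exact constant. *Theory Probab. Appl.* **38**, 737–743.

Korostelev, A. and Nussbaum, M. (1999). The asymptotic minimax constant for sup-norm loss in nonparametric density estimation. *Bernoulli* **5**, 1099–1118.

Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* **25**, 2547–2554.

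Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18**, 1269–1283.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36**, 299–303.

Walther, G., Ali, A., Shen, X. and Boyd, S. (2022). Confidence bands for a log-concave density. *J. Comput. Graph. Statist.* **31**, 1426–1438.

Woodroofe, M. (1966). On the maximum deviation of the sample density. Technical Report No. 114, Department of Statistics, Stanford University.
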